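\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cl}{\mathcal{C}_\lambda}
\newcommand{\bz}{{\bf z}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bfi}{\bfseries\itshape}

\begin{document}
\title{{\bf The cost of learning recurrent Barron functionals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reservoir size and the computing time needed to learn recurrent Barron functionals with a linear state equation and a ReLU readout are determined. Let $d$ be the input dimension, $\lambda$ the contraction rate, $\eps$ the accuracy, and $\Lambda=d\log^2(1/\eps)/\log(1/\lambda)$. It is shown that the smallest target-independent reservoir with a linear readout has size $\exp((1/4+o(1))\Lambda)$, and that a linear echo state network with random ReLU features attains this size. An algorithm is then constructed that learns a reservoir of size $O(\eps^{-2})$ from one noisy trajectory with white inputs in time $\exp(O(\Lambda/\log\log(1/\eps)))$. This is less than any fixed power of the size of the best random reservoir. Finally, this running time is proved optimal, up to the constant in the exponent, if learning with errors is exponentially hard. Under that hypothesis the class cannot be learned in polynomial time, even with scalar inputs, although polynomially many observations suffice.
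\end{abstract}

\tableofcontents

\section{Introduction}

{\bfi Reservoir computing} \cite{Maass,Jaeger} learns an input/output system by running a state-space system chosen independently of the target and fitting a linear readout to it. Such schemes are universal \cite{GO}, and error bounds for randomly generated reservoirs are available \cite{GGO2,LiYang}. This raises two questions about systems with infinite memory: how much does the method cost, and could another method cost less?

Gonon, Grigoryeva, and Ortega \cite{GGO} proposed a natural class on which to ask these questions. Their {\bfi recurrent Barron functionals} are a dynamic version of Barron's functions \cite{Barron}. In the case covered by their approximation and learning theorems, they have the form
\begin{align}
{\bf x}_t&=A{\bf x}_{t-1}+C\bz_t+{\bf B},\qquad t\in\Z_-,\label{eq:state}\\
H(\bz)&=\int w\,\sigma({\bf a}\cdot{\bf x}_{-1}+{\bf c}\cdot\bz_0+b)\,\mu(dw,d{\bf a},d{\bf c},db),\label{eq:readout}
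\end{align}
where the state is infinite-dimensional and $\|A\|\le\lambda<1$. Basic examples are {\bfi Wiener systems}, that is, linear filters followed by a scalar nonlinearity (see also \cite{MT}). The approximants in \cite{GGO} are linear {\bfi echo state networks} followed by an {\bfi extreme learning machine} (ESN-ELM pairs), in which only the output layer is trained.

The goal of \cite{GGO} is an implementable learning algorithm free of the curse of dimensionality, in the sense of polynomial dependence on $d$ and $1/\eps$. Its Theorem 3.7 gives the rate $N^{-1/2}$ with $N$ neurons. The constant, however, contains the supremum of the density of a target-dependent measure with respect to the law of the hidden weights. The theorem therefore shows that $O(\eps^{-2})$ well-chosen neurons suffice, and leaves open what it costs to find them.

In this paper we determine that cost. We take $\sigma$ to be the ReLU, fix $d$ and $\lambda$, let $\eps\to0$, and write
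\begin{equation}\label{eq:Lambda}
u=\log(1/\eps),\qquad \tau=1/\log(1/\lambda),\qquad \Lambda=d\tau u^2 .
\end{equation}
The number $\tau$ measures the memory of the system. There are three main results.
\begin{description}
\item[(i)] The least size of a reservoir that is generated independently of the target is
\[
N(\eps)=\exp\big(\Lambda/4+O(u\log u)\big).
\]
The lower bound holds for every architecture with a linear readout, and an explicit ESN-ELM pair attains it (Theorem~\ref{thm:size}).
\item[(ii)] A reservoir with $O(\eps^{-2})$ neurons can be learned from a single trajectory in time $\exp(O(\Lambda/\log u))$ (Theorem~\ref{thm:alg}).
\item[(iii)] Every algorithm needs time $\exp(\Omega(\Lambda/\log u))$ if the {\bfi learning with errors} (LWE) problem is exponentially hard. This holds already for Wiener systems with binary outputs, and also for the full class with additive Gaussian noise (Theorem~\ref{thm:hard}).
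\end{description}
The first two results are unconditional, and the constants in the last two do not depend on $d$ or $\lambda$. Under the LWE hypothesis, {\it the optimal learning time is $N^{\Theta(1/\log\log N)}$, where $N$ is the size of the optimal random reservoir}. Reservoir computing is thus not the fastest way to learn this class, and no method learns it in polynomial time.

Static lower bounds for linear methods go back to Barron \cite{Barron}; see also \cite{YS,EW,SX}. Fourier arguments against gradient methods appear in \cite{Shamir}, and the hardness of periodic neurons is derived from lattice problems in \cite{SZB} (see also \cite{GVV}). These results are driven by a large dimension. Here $d$ may equal one and only $O(u)$ past inputs matter, so a bound that is exponential in the number of relevant variables is still polynomial in $1/\eps$. The obstruction comes from the number of relevant input {\it digits}, which is of order $u^2$. This scale is known from the metric entropy of Lipschitz fading memory systems \cite{PHB}. That class cannot be learned from polynomially many observations, whereas the present one can.

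The proofs build on several earlier ideas. The upper bound in (i) uses local averaging of neurons, as in \cite{Makovoz,SX}. The constant $1/4$ arises from filters whose first $\tau u/4$ coefficients all have the same small size. The algorithm in (ii) combines greedy approximation \cite{Jones,Barron} with the collision method of Blum, Kalai, and Wasserman \cite{BKW} and a list search in the manner of \cite{GL}; a Boolean precursor is the agnostic parity learner of \cite{FGKP}. The reduction in (iii) uses the exchange of dimension for modulus discovered in \cite{BLPRS}, of which we give a short exact version. Since the input windows along a trajectory overlap, we also build into the target a synchronization marker of the kind used for comma-free codes \cite{Lev}.

\section{Recurrent Barron functionals}

\subsection{Notation}

Inputs are sequences $\bz\in([-1,1]^d)^{\Z_-}$, and $\sigma(x)=\max(x,0)$. A {\bfi filter} is a sequence $h=(h_k)_{k\ge0}$ in $\R^d$, and $h\cdot\bz=\sum_kh_k\cdot\bz_{-k}$. The norms $\|h\|_1$ and $\|h\|_\infty$ are taken over all scalar entries, and $\|h\|_\lambda=\sum_k\lambda^{-k}\|h_k\|_1$. We fix $p\in(1,\infty)$ and denote its conjugate by $p'$.

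The input process $\bZ$ is stationary with law $\gamma$. For functionals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$. We call $\bZ$ {\bfi regular} if each scalar component has a conditional density, given all the others, bounded by a constant $\varrho$. In that case any $D$ components have a joint density bounded by $\varrho^D$, and
\begin{equation}\label{eq:slab}
\P(|h\cdot\bZ+b|\le\delta)\le2\varrho\delta/\|h\|_\infty .
\end{equation}
We call $\bZ$ {\bfi white} if its components are independent and uniform on $[-1,1]$.

We use \eqref{eq:Lambda} throughout, and all statements are for sufficiently small $\eps$. From now on, implied constants may depend on $d,\lambda,\varrho$, but never on the target. Constants called absolute depend on nothing.

\subsection{Definition and elementary properties}

\begin{definition}
The class $\Cl$ consists of the functionals \eqref{eq:state}--\eqref{eq:readout} with state space $\ell^{p'}$ for which $\|A\|\le\lambda$, the vector ${\bf B}$ and the columns of $C$ have norm at most one, and the probability measure $\mu$ satisfies
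\[
I_\mu:=\int|w|\,(\|{\bf a}\|_p+\|{\bf c}\|_2+|b|)\,d\mu\le1 .
\]
\end{definition}

\begin{proposition}\label{prop:basic}
\begin{description}
\item[(i)] Let $C_0=(d/\lambda+1)/(1-\lambda)$. Every $H\in\Cl$ can be written as $H(\bz)=C_0\E[w\,\sigma(h\cdot\bz+b)]$ with random parameters that satisfy $|w|\le1$, $\|h_k\|_\infty\le\lambda^k$, and $\|h\|_1+|b|\le1$. In particular $|H|\le C_0$ and
\begin{equation}\label{eq:lip}
|H(\bz)-H(\bz')|\le C_0\sum_{k\ge0}\lambda^k\|\bz_{-k}-\bz'_{-k}\|_1 .
\end{equation}
\item[(ii)] Let $h$ have finite support and let $f\in C^2(\R)$. The Wiener system $\bz\mapsto f(h\cdot\bz)$ belongs to $V\Cl$, where
\[
V=(1+2\|h\|_\lambda)\Big(|f(0)|+2|f'(0)|+\int_{-\|h\|_1}^{\|h\|_1}|f''|\Big).
\]
The state equation does not depend on $f$ or $h$, so these bounds add under sums and integrals.
\end{description}
\end{proposition}

\begin{proof}
{\bf (i)} Put $n=\|{\bf a}\|_p+\|{\bf c}\|_2+|b|$. Since ${\bf x}_{-1}=\sum_{k\ge1}A^{k-1}(C\bz_{-k}+{\bf B})$, the argument of $\sigma$ in \eqref{eq:readout} equals $h'\cdot\bz+b'$ with $\|h'_k\|_\infty\le n\lambda^{k-1}$ and $|b'|\le n/(1-\lambda)$. If $I_\mu=0$ then $H=0$. Otherwise, draw the parameters from $|w|n\,d\mu/I_\mu$, divide $(h',b')$ by $nC_0$, and replace $w$ by $I_\mu\operatorname{sign}w$. The homogeneity of $\sigma$ gives the claim.

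{\bf (ii)} Use the {\bfi delay line} ${\bf x}_t=(\bz_t,\lambda\bz_{t-1},\lambda^2\bz_{t-2},\dots)$. It realizes $h\cdot\bz$ with $\|{\bf a}\|_p+\|{\bf c}\|_2\le\|h\|_\lambda$. For $|v|\le R=\|h\|_1$, Taylor's formula reads
\[
f(v)=f(0)\sigma(1)+f'(0)\big(\sigma(v)-\sigma(-v)\big)+\int_0^R\big(f''(s)\sigma(v-s)+f''(-s)\sigma(-v-s)\big)\,ds .
\]
Each neuron in this expression has $n\le1+2\|h\|_\lambda$.
\end{proof}

\section{Approximation}

In this section the inputs are regular. The functionals that a reservoir with $N$ outputs can produce through a linear readout form a space of dimension at most $N$. We use nothing else about it in the lower bound.

\begin{definition}
The {\bfi optimal reservoir size} $N(\eps)$ is the least $N$ for which there are random elements $\phi_1,\dots,\phi_N$ of $L^2(\gamma)$ such that
\[
\sup_{H\in\Cl}\E\Big[\inf_{W\in\R^N}\Big\|H-\sum_{i=1}^NW_i\phi_i\Big\|^2\Big]\le\eps^2 .
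\]
\end{definition}

This covers linear, nonlinear, deep, and physical reservoirs. It also covers kernel regression with $N$ observations, where the $\phi_i$ are the kernel sections at the observed inputs.

\subsection{A nearly orthogonal family of Wiener systems}

\begin{proposition}\label{prop:family}
There is a random Wiener system $H_\omega\in\Cl$ with $\|H_\omega\|\ge2\eps$ such that, uniformly in $\phi\in L^2(\gamma)$,
\[
\E\langle H_\omega,\phi\rangle^2\le e^{-\Lambda/4+O(u\log u)}\|\phi\|^2 .
\]
\end{proposition}

\begin{proof}
Let $\Omega_k=\min(e^{u/2},\,u^{-3}e^{3u/4}\lambda^k)$. Let $T=O(u)$ be the last index with $\Omega_T\ge1$, and put $D=d(T+1)$. Comparison with an integral gives
\begin{equation}\label{eq:area}
d\sum_{k=0}^T\log\Omega_k=d\tau\int_0^{3u/4}\min\Big(\frac u2,\frac{3u}4-x\Big)dx+O(u\log u)=\frac\Lambda4+O(u\log u).
\end{equation}
Draw $\omega_k$ uniformly from $[-\Omega_k,\Omega_k]^d$, independently for $k\le T$, and set $\omega_k=0$ for $k>T$. Then $\|\omega\|_1=O(ue^{u/2})$ and $\|\omega\|_\lambda=O(u^{-2}e^{3u/4})$. Let $b=b(\omega)$ be the smallest integer that maximizes $\P(|\omega\cdot\bZ-b|\le1/2)$ for this $\omega$. The maximum is at least $1/(2\|\omega\|_1+2)$. Define
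\[
H_\omega(\bz)=u^{3/4}e^{-3u/4}\,\psi(\omega\cdot\bz-b),\qquad \psi(v)=\int_1^2\cos(sv)\,ds .
\]
Integration by parts gives $|\psi''(v)|=O(1/(1+|v|))$. Proposition~\ref{prop:basic}(ii) therefore applies with $V=O(u^{3/4}\cdot u^{-2}\cdot u)$, and $H_\omega\in\Cl$. Since $\psi\ge1/2$ on $[-1/2,1/2]$, the norm $\|H_\omega\|$ is at least a constant times $u^{1/4}e^{-u}$, which exceeds $2\eps$.

By conditioning, we may assume that $\phi$ depends only on the lags $0,\dots,T$. Put $\Phi(\xi)=\E[e^{i\xi\cdot\bZ}\phi(\bZ)]$ for $\xi\in\R^D$. Plancherel's theorem and the bound on the input density give $\int|\Phi|^2\le(2\pi\varrho)^D\|\phi\|^2$. For $s\ge1$ the density of $s\omega$ is at most $\prod_k(2\Omega_k)^{-d}$. Hence
\[
\E\langle H_\omega,\phi\rangle^2\le\int_1^2\E|\Phi(s\omega)|^2\,ds\le(\pi\varrho)^D\prod_{k=0}^T\Omega_k^{-d}\,\|\phi\|^2,
\]
and \eqref{eq:area} completes the proof.
\end{proof}

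\subsection{A target-independent law for the hidden weights}

Put $\eps_1=\eps/u$, $T=\lceil2\tau u\rceil$, and $D=d(T+1)$. For each of the $O(u)$ powers of two $s\in[\eps_1,1]$, let $\delta_s=\eps_1^{2/3}s^{1/3}\le s$. Let $\mathcal B_s\subset\R^{D+1}$ be the box of all $(h_0,\dots,h_T,b)$ with
\[
\|h_k\|_\infty\le\min(s,\lambda^k)+\delta_s,\qquad |b|\le2 .
\]
Let $\nu$ be the law obtained by choosing $s$ uniformly and then a uniform point of $\mathcal B_s$.

\begin{proposition}\label{prop:density}
For every $H\in\Cl$ there is a function $G$ with $\int|G|\,d\nu\le C_0$ and $|G|\le e^{\Lambda/4+O(u\log u)}$ such that $\bz\mapsto\int G(h,b)\sigma(h\cdot\bz+b)\,d\nu$ is within $O(\eps_1)$ of $H$ in $L^2(\gamma)$.
\end{proposition}

\begin{proof}
Consider one neuron $(h,b)$ from Proposition~\ref{prop:basic}(i). Delete its lags beyond $T$, which changes it by $O(\eps^2)$. Let $s$ be the smallest admissible power of two with $s\ge\|h\|_\infty$. Add to each of the $D+1$ parameters an independent perturbation, uniform between $\pm\delta_s/(D+1)$. The perturbed parameters lie in $\mathcal B_s$.

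The perturbation of $h\cdot\bz+b$ is centered and at most $\delta_s$ in modulus. So the mean of the perturbed neuron equals the original neuron where $|h\cdot\bz+b|\ge\delta_s$, and differs from it by at most $\delta_s$ elsewhere. If $\|h\|_\infty>s/2$, then by \eqref{eq:slab} the squared $L^2$ error is at most $4\varrho\delta_s^3/s=4\varrho\eps_1^2$. Otherwise $s<2\eps_1$, and the error is at most $\delta_s<2\eps_1$.

The density of the perturbed parameters with respect to $\nu$ is at most
\[
O(u)\,\frac{2(D+1)}{\delta_s}\prod_{k=0}^T\Big[(D+1)\Big(1+\frac{\min(s,\lambda^k)}{\delta_s}\Big)\Big]^d .
\]
Write $u_1=\log(1/\eps_1)$ and $y=\log(s/\delta_s)$, so that $\log(1/s)=u_1-3y/2$. Up to $O(u\log u)$, the logarithm of the last display is at most
\[
d\tau\Big(y\log\frac1s+\frac{y^2}2\Big)=d\tau\,y(u_1-y)\le\frac{d\tau u_1^2}4=\frac\Lambda4+O(u\log u).
\]
Multiply this density by $C_0w$ and average over $(w,h,b)$ to obtain $G$.
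\end{proof}

\subsection{Main approximation result}

\begin{theorem}\label{thm:size}
For regular inputs,
\[
\log N(\eps)=\frac{d\log^2(1/\eps)}{4\log(1/\lambda)}+O(u\log u).
\]
The upper bound is attained by the ESN-ELM pair that consists of a delay line and ReLU neurons drawn independently from $\nu$.
\end{theorem}

\begin{proof}
Let $\phi_1,\dots,\phi_N$ be admissible in the definition of $N(\eps)$, and draw $\omega$ independently of them. Apply Proposition~\ref{prop:family} to an orthonormal basis of their span. This gives
\[
\eps^2\ge4\eps^2-Ne^{-\Lambda/4+O(u\log u)},
\]
which is the lower bound.

For the upper bound, draw $(h^{(i)},b_i)$ independently from $\nu$. Put $\phi_i(\bz)=\sigma(h^{(i)}\cdot\bz+b_i)$ and $W_i=G(h^{(i)},b_i)/N$. The mean of $\sum_iW_i\phi_i$ is the integral in Proposition~\ref{prop:density}. Since $|\phi_i|\le2D+2$, its variance at each input is at most $(2D+2)^2C_0\|G\|_\infty/N$. The mean squared error is thus $O(\eps_1^2)$ for some $N=e^{\Lambda/4+O(u\log u)}$.
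\end{proof}

\begin{remark}
{\bf Curse of dimensionality.} The best uniform error with $N$ target-independent features is
\[
\exp\Big(-(2+o(1))\sqrt{\log N/(d\tau)}\Big),
\]
which decays more slowly than any power of $N$. This does not contradict \cite[Theorem 3.7]{GGO}. It shows that the constants in that theorem cannot stay bounded, uniformly in $N$ and in the target, for any target-independent law of the weights. For comparison, indicators of grid cells approximate all functionals that satisfy \eqref{eq:lip} with $e^{(1/2+o(1))\Lambda}$ features. The Barron structure reduces this number only to its square root.
\end{remark}

\begin{remark}
{\bf Training by noisy gradients.} Suppose that the output $Y\in\{\pm1\}$ has conditional mean $H(\bZ)$, and that an algorithm sees the data only through $k$ expectations $\E[\phi(\bZ,Y)]$, with $|\phi|\le1$, each known up to an adversarial error $\delta$. This is the statistical query model of gradient training. Write $\phi=\phi_0(\bz)+y\phi_1(\bz)$. By Proposition~\ref{prop:family}, the answer $\E[\phi_0]$ is valid for $H_\omega$ except with probability $\delta^{-2}e^{-\Lambda/4+O(u\log u)}$. By the same proposition, a predictor computed from such answers is within $\eps$ of $H_\omega$ with probability $o(1)$. Hence $k\delta^{-2}\ge N(\eps)^{1-o(1)}$, whichever weights are trained.
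\end{remark}

\section{Learning from a single trajectory}

From now on the inputs are white. We observe one trajectory $(\bZ_t,Y_t)$, and write $H_t=H(\dots,\bZ_{t-1},\bZ_t)$. Given $\bZ$, the outputs are assumed independent, with
\[
\E[Y_t\mid\bZ]=H_t,\qquad \P(|Y_t-H_t|>s\mid\bZ)\le2e^{-s^2/2}.
\]
Two examples are {\bfi Gaussian outputs}, where $Y_t-H_t$ is standard normal, and {\bfi binary outputs} $Y_t\in\{\pm1\}$, which are possible when $|H|\le1$. Binary outputs also satisfy the assumptions on the data in \cite[Theorem 4.2]{GGO}.

A randomized algorithm {\bfi learns} a class if, for each target $H$ in it and each dyadic $\eps=2^{-j}$, it returns with probability at least $2/3$ a predictor $\widehat H$ with $\|\widehat H-H\|\le\eps$. It reads binary digits of the observations, and $\widehat H$ may be any Boolean circuit acting on digits of the input. We describe algorithms with real arithmetic. Only explicit elementary functions, their integrals, and explicit distributions occur, so working to finite precision costs a factor polynomial in the number of digits. This affects only the absolute constants in the exponents below.

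\subsection{Reduction to independent samples}

Put $K=u^2$ and $L=\lceil\tau u^3\rceil$. Let $H^L$ be $H$ with the inputs at lags $L,L+1,\dots$ set to zero.

\begin{proposition}\label{prop:iid}
Let $n\le e^{u^{5/2}}$. From a trajectory of length $nL$ one can produce $n$ pairs whose joint law is within $o(1)$ in total variation of that of independent copies of $(\bZ_{-L+1:0},S)$, where $S\in\{\pm1\}$ and $\E[S\mid\bZ]=H^L(\bZ)/K$.
\end{proposition}

\begin{proof}
Cut the trajectory into blocks of length $L$. Clip the last output of each block to $[-K,K]$, divide it by $K$, and draw a sign with this mean. Given $\bZ$, the signs are independent. By the tail bound and \eqref{eq:lip}, their means differ from the stated ones by $O(e^{-u^3})$.
\end{proof}

\begin{remark}\label{rem:samples}
{\bf Polynomially many observations suffice.} By sampling in Proposition~\ref{prop:basic}(i), every $H\in\Cl$ is within $\eps/4$ of an average of $O(\eps^{-2})$ neurons, each with $O(u)$ parameters of $O(u)$ digits. There are $\exp(O(u^2\eps^{-2}))$ such averages. By Hoeffding's inequality, least squares regression of $KS$ over them learns $\Cl$ from $\eps^{-7}$ pairs. The difficulty studied below is therefore computational.
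\end{remark}

\subsection{Finding large Fourier coefficients}

Let $G=\Z_{2^b}^D$. Consider a pair $(X,S)$ with $X$ uniform on $G$ and $S\in\{\pm1\}$. For a character $\chi$ of $G$, put $F(\chi)=\E[S\overline{\chi(X)}]$.

\begin{proposition}\label{prop:bkw}
Let $1\le a\le bD$ be an integer and let $0<\theta<1$. From independent copies of $(X,S)$ one can compute a list that contains every $\chi$ with $|F(\chi)|\ge\theta$, together with estimates of $F$ on the list accurate to $\theta/4$. The failure probability is at most $1/|G|$. The time is polynomial in $8^a$, $|G|^{1/a}$, $\theta^{-2^a}$, and $\log|G|$.
\end{proposition}

\begin{proof}
Order the $bD$ binary digits of an element of $G$ so that the lower digits of each coordinate come first. Let $G_j$ be the subgroup on which the first $j\lceil bD/a\rceil$ digits vanish. Then $G=G_0\supset\dots\supset G_a=\{0\}$, and the indices $I_j=[G_j:G_{j+1}]$ are at most $I=2|G|^{1/a}$.

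Call the given samples the stream of level $0$. To produce a sample of level $j+1$, choose a fresh uniform coset of $G_{j+1}$ in $G_j$. Take the first two unused samples $(X,S)$ and $(X',S')$ of level $j$ that fall in this coset, and return $(X-X',SS')$. In an infinite IID stream, the subsequences that fall in different cosets are independent IID sequences with the corresponding conditional laws. By induction, the stream of level $j$ is IID and its first component is uniform on $G_j$.

Let $F_j$ be the Fourier coefficients at level $j$. The extensions to $G_j$ of a character $\xi$ of $G_{j+1}$ sum to $I_j\xi$ on $G_{j+1}$ and to zero elsewhere. The pair used above has the law of two independent samples conditioned on $X-X'\in G_{j+1}$, an event of probability $1/I_j$. Therefore
\begin{equation}\label{eq:square}
F_{j+1}(\xi)=\sum_{\chi\text{ extends }\xi}|F_j(\chi)|^2 .
\end{equation}

Put $\theta_j=\theta^{2^j}$ and $n=\lceil C(I+\theta_a^{-2})\log|G|\rceil$, with $C$ a large absolute constant. Suppose that $n'\ge n$ samples of level $j+1$ are required. By Chernoff's bound, except with probability $2Ie^{-n/(3I)}$, each coset is chosen at most $2n'/I_j$ times and contains at least $4n'/I_j$ of the first $8n'$ samples of level $j$. Thus $8^an$ original samples give $n$ samples at every level. By Hoeffding's inequality and a union bound over all characters and levels, these samples estimate every $F_j(\chi)$ to within $\theta_j/4$. The total failure probability is at most $1/|G|$.

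Start with the trivial character of $G_a$. Given the list at level $j+1$, examine all extensions of its members to $G_j$, and keep those whose estimate has modulus at least $3\theta_j/4$. By \eqref{eq:square} and descending induction, the list at level $j$ contains every character with $|F_j|\ge\theta_j$. Its members satisfy $|F_j|\ge\theta_j/2$, so by Parseval's identity there are at most $4\theta_j^{-2}$ of them. At most $4aI\theta_a^{-2}$ coefficients are estimated in all.
\end{proof}

\subsection{Main learning result}

\begin{theorem}\label{thm:alg}
There is an algorithm that learns $\Cl$ from a single trajectory in time $\exp(C\Lambda/\log u)$, where $C$ is an absolute constant. Its predictor consists of a delay line of length $O(u)$, with inputs rounded to $O(u)$ digits, followed by a linear combination of $O(\eps^{-2})$ cosine neurons.
\end{theorem}

\begin{proof}
We work with the independent pairs of Proposition~\ref{prop:iid}. Put $T=\lceil3\tau u\rceil$ and $D=d(T+1)$. Choose powers of two $M\in[\eps^{-3},2\eps^{-3})$ and $R\in[D,2D)$. Divide $[-1,1]$ into $M$ equal cells, and let $X\in P=\{0,\dots,M-1\}^D$ record the cells of the inputs at lags $0,\dots,T$. Let $H_P(x)$ be the value of $H$ at the cell centers, with older inputs set to zero. By \eqref{eq:lip},
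\begin{equation}\label{eq:quant}
|H(\bZ)-H_P(X)|+\big|\E[KS\mid X]-H_P(X)\big|=O(\eps^3).
\end{equation}
We regard $P$ as a subset of the larger group $G=\Z_{RM}^D$, for which $\log|G|=(9+o(1))\Lambda$. In the rest of the proof, norms and inner products refer to the uniform law on $P$.

\medskip\noindent{\it Step 1: a bounded Fourier expansion.} For a function on a finite abelian group, let $\|\cdot\|_{\mathcal A}$ be the sum of the moduli of its Fourier coefficients. This norm is submultiplicative. The function $t(x)=\operatorname{dist}(x,2M\Z)$ on $\Z_{RM}$ equals $x$ for $0\le x<M$, and the Fourier series of the triangle wave gives $\|t\|_{\mathcal A}\le M$. Write a real number $\xi$ as $2\pi j/(RM)+\eta$ with $j\in\Z$ and $|\eta|\le\pi/(RM)$. For $0\le x<M$,
\[
e^{i\xi x}=e^{2\pi ijx/(RM)}e^{i\eta t(x)},\qquad\text{and}\qquad\|e^{i\eta t}\|_{\mathcal A}\le e^{\pi/R}.
\]
Hence every exponential $e^{i\xi\cdot x}$ on $P$, with $\xi\in\R^D$, extends to $G$ with norm at most $e^{\pi}$. On $[-1,1]$, the ReLU agrees with a continuous, periodic, piecewise linear function, whose Fourier series converges absolutely. By Proposition~\ref{prop:basic}(i) there is thus a constant $B=O(1)$ such that $H_P$ lies in the convex hull of the {\bfi atoms} $B\operatorname{Re}(e^{i\vartheta}\chi)$, where $\vartheta\in\R$ and $\chi$ is a character of $G$.

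\medskip\noindent{\it Step 2: finding a good atom.} Let $f$ be a known function on $P$ with $|f|\le B$. Draw a uniform point of $G$. If it lies outside $P$, label it with a fair sign. Otherwise replace it by a fresh observation $X$, labeled with a sign of mean $(KS-f(X))/(2K)$. The resulting point is uniform on $G$, and by \eqref{eq:quant},
\[
2KR^DF(\chi)=\langle H_P-f,\chi\rangle+O(\eps^3).
\]
Apply Proposition~\ref{prop:bkw} with $\theta=\eps^3/(2KR^D)=e^{-O(u\log u)}$ and $a=\lfloor\frac12\log_2u\rfloor$. Take the atom $g$ given by the character with the largest estimate and the phase of that estimate, or any atom if the list is empty. Then $g$ maximizes $\langle H_P-f,g\rangle$ among atoms up to $O(\eps^3)$. By Step 1,
\begin{equation}\label{eq:atom}
\langle H_P-f,H_P-g\rangle\le O(\eps^3).
\end{equation}
Since $\theta^{-2^a}=e^{O(u^{3/2}\log u)}$, the running time is dominated by an absolute power of $|G|^{1/a}$. It is therefore at most $\exp(C\Lambda/\log u)$.

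\medskip\noindent{\it Step 3: greedy approximation.} Put $f_0=0$. Given $f_k$, find $g_k$ by Step 2 and put $f_{k+1}=(kf_k+g_k)/(k+1)$. Expanding the square and using \eqref{eq:atom} gives
\[
(k+1)^2\|H_P-f_{k+1}\|^2\le k^2\|H_P-f_k\|^2+O(k\eps^3)+4B^2 .
\]
Thus $\|H_P-f_k\|^2\le4B^2/k+O(\eps^3)$. For $k=\lceil8B^2\eps^{-2}\rceil$, the predictor $f_k(X)$ is within $\eps$ of $H$ by \eqref{eq:quant}. The failure probability is at most $k/|G|+o(1)=o(1)$.
\end{proof}

\begin{remark}
{\bf Implementation.} The number of neurons is of the order given by the existence result \cite[Corollary 3.9]{GGO}, but here they are found from the data. Piecewise linear interpolation of the cosines gives a ReLU readout of polynomial size. The running time is $N(\eps)^{o(1)}$. This gain is asymptotic, and the algorithm uses a trajectory of superpolynomial length.
\end{remark}

\section{Computational hardness}

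\subsection{Learning with errors}

\begin{definition}
Let $q$ be the smallest prime with $q\ge m^4$, and let ${\sf M}$ be a uniform $m^2\times m$ matrix over $\Z_q$. In the {\bfi planted case}, ${\bf v}={\sf M}{\bf s}_0+{\bf e}$ modulo $q$, where ${\bf s}_0$ is uniform and ${\bf e}$ has independent $\mathcal N(0,m)$ entries rounded to integers. In the {\bfi null case}, ${\bf v}$ is uniform and independent of ${\sf M}$. The problem $\mathrm{LWE}_m$ is to distinguish the two cases from $({\sf M},{\bf v})$ with advantage at least $1/2$.

The {\bfi exponential LWE hypothesis} states that, for some $c_*>0$, no randomized algorithm solves $\mathrm{LWE}_m$ in time $2^{c_*m}$ for infinitely many $m$.
\end{definition}

The standard algorithms take time $2^{\Theta(m)}$ for such parameters \cite{HKM}. Further evidence is Regev's polynomial-time quantum reduction to LWE from worst-case approximation, within polynomial factors, of the length of the shortest vector in an $m$-dimensional lattice \cite{Regev}. Neither fact is used in the proofs.

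In this section we set
\[
m=\Big\lfloor\frac{\Lambda}{200\log u}\Big\rfloor,\quad r=\Big\lfloor\frac{\sqrt{\tau u}}2\Big\rfloor,\quad T=r^2,\quad D=d(T+1-2r),\quad J=\Big\lfloor\frac{u}{40\log u}\Big\rfloor .
\]
We have $JD=(1+o(1))\Lambda/(160\log u)$ and $q\le2m^4\le u^{10}$. Consequently
\begin{equation}\label{eq:params}
JD\ge m,\qquad q^J\le e^{u/4},\qquad\lambda^{-T}\le e^{u/4}.
\end{equation}

\subsection{Packing the secret into a short filter}

The next proposition stores the $m$ coordinates of an LWE secret as digits of only $D=O(u)$ filter coefficients.

\begin{proposition}\label{prop:sampler}
From an instance of $\mathrm{LWE}_m$ one can build a sampler which, given $\rho\ge1$, returns $(x,y)\in[-1,1]^D\times\mathbb C$ with $|y|=1$, using $e^{O(u)}$ operations on average. For any $2^{O(m)}$ calls, the following holds up to an error $o(1)$ in total variation.

There are $\omega\in\Z^D$ and $\beta$, fixed before the first call, with $\|\omega\|_\infty\le e^{u/4}$. In the planted case $\beta\in[1/2,1]$, and in the null case $\beta=0$. Given these, each answer is a fresh sample in which $x$ is uniform and
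\begin{equation}\label{eq:sampler}
\E[y\mid x]=\beta e^{2\pi i\rho\,\omega\cdot x}.
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1: a short secret.} This step is from \cite{ACPS}. Split ${\sf M},{\bf v},{\bf e}$ into their first $m$ rows and the remaining $k=m^2-m$ rows. With probability $1-o(1)$, the block ${\sf M}_1$ is invertible and $\|{\bf e}\|_\infty\le m$. Put ${\sf M}'=-{\sf M}_2{\sf M}_1^{-1}$ and ${\bf v}'={\bf v}_2+{\sf M}'{\bf v}_1$. Then ${\sf M}'$ is uniform and independent of ${\bf e}$. In the planted case ${\bf v}'={\sf M}'s+{\bf e}_2$ with $s={\bf e}_1$. In the null case $({\sf M}',{\bf v}')$ is uniform.

\medskip\noindent{\it Step 2: many samples.} Draw $\xi$ uniformly from $\{\pm1\}^k$. Put $a={\sf M}'^\top\xi\in\Z_q^m$ and $y=e^{2\pi i\,\xi\cdot{\bf v}'/q}$. We use the leftover hash lemma \cite{DORS} in the following form. Let $\mathsf h$ be a random universal hash function with values in a set $\mathcal Y$, and let $\eta$ be a fixed function of $\xi$ with at most $E$ values. Then $(\mathsf h,\mathsf h(\xi),\eta)$ is within $\frac12(|\mathcal Y|E2^{-k})^{1/2}$ in total variation of $(\mathsf h,U,\eta)$, with $U$ uniform on $\mathcal Y$ and independent.

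In the planted case, condition on ${\bf e}$ and take $\mathsf h={\sf M}'^\top$ and $\eta=\xi\cdot{\bf e}_2$. Here $E\le2m^3+1$, so the error per sample is at most $2^{-m^2/3}$ on average over ${\sf M}'$. For $2^{O(m)}$ samples we may therefore assume that they are independent, that $a$ is uniform, and that
\[
\E[y\mid a]=\beta_0e^{2\pi i\,a\cdot s/q},\qquad\beta_0=\prod_i\cos(2\pi e_{2,i}/q)=1-o(1).
\]
In the null case take $\mathsf h=({\sf M}',{\bf v}')^\top$. The same conclusion holds with $\beta_0=0$ and $s=0$.

\medskip\noindent{\it Step 3: merging coordinates.} Let $Q=\lfloor q/2\rfloor$, and let $\mathcal F(t)=\sum_{|l|<Q}(1-|l|/Q)e^{2\pi ilt}\in[0,Q]$ be the Fej\'er kernel. For every integer $l$ with $|l|<Q$,
\begin{equation}\label{eq:fejer}
\frac1q\sum_{a\in\Z_q}\mathcal F(t-a/q)\,e^{2\pi ila/q}=(1-|l|/Q)\,e^{2\pi ilt}.
\end{equation}
By \eqref{eq:params} we can divide the $m$ coordinates into $D$ groups of size at most $J$. For a group with entries $a_0,a_1,\dots$, draw $t\in[0,1)$ with density
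\[
\prod_j\mathcal F(Q^jt-a_j/q).
\]
This integrates to one, because $\sum_jl_jQ^j=0$ with $|l_j|<Q$ forces all $l_j=0$. Rejection sampling takes at most $Q^J\le e^{u/4}$ trials on average. By \eqref{eq:fejer} with $l=0$, the variable $t$ is uniform. By \eqref{eq:fejer} with $l=s_j$,
\[
\E\big[e^{2\pi i\sum_ja_js_j/q}\,\big|\,t\big]=\prod_j\Big(1-\frac{|s_j|}Q\Big)\,e^{2\pi it\sum_js_jQ^j}.
\]
The integer $\sum_js_jQ^j$ has modulus at most $Q^J$. Let it be the entry of $\omega$ for this group. Doing this for all groups gives a uniform $x'\in[0,1)^D$ with $\E[y\mid x']=\beta e^{2\pi i\omega\cdot x'}$, where $\beta=\beta_0\prod_{j=1}^m(1-|s_j|/Q)=\beta_0(1-o(1))$.

\medskip\noindent{\it Step 4: dilation.} Draw $n$ uniformly from $\{-\lceil\rho\rceil,\dots,\lceil\rho\rceil-1\}^D$ and put $x=(x'+n)/\rho$. Return $(x,y)$ if $x\in[-1,1]^D$, and otherwise repeat from Step 2. Each trial succeeds with probability at least $2^{-D}$. The returned $x$ is uniform, and \eqref{eq:sampler} holds since $\omega\cdot n$ is an integer.
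\end{proof}

\subsection{Simulating a trajectory}

The sampler gives independent input windows, while the windows along a trajectory overlap. We therefore use targets that are negligible except at well-separated times. Define the {\bfi marker lags} $\mathcal U=\{0,\dots,r-1\}$ and $\mathcal V=\{r,2r,\dots,r^2\}$, and put
\[
v(\bz)=\sum_{k\in\mathcal U}z_{-k,1}-\sum_{k\in\mathcal V}z_{-k,1}-2r+\tfrac12 .
\]
The {\bfi payload} $x=x(\bz)\in[-1,1]^D$ consists of the inputs at the other lags in $\{0,\dots,T\}$. Fix a smooth even function $\Gamma\colon\R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$. With $\alpha=e^{-4u/5}$ and $\Omega=u^2e^{u/4}$, define
\begin{align*}
H^{(1)}&=\alpha\beta f(v+\omega\cdot x/\Omega),\qquad f(s)=e^{-u^4s^2/2}\cos(4\pi\Omega s),\\
H^{(2)}&=\alpha\,\Gamma(v)\cos(2\pi\omega\cdot x).
\end{align*}
Note that $H^{(1)}$ is a Wiener system and that $|\omega\cdot x|/\Omega=O(1/u)$.

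\begin{proposition}\label{prop:targets}
If $\omega\in\Z^D$, $\|\omega\|_\infty\le e^{u/4}$, and $\beta\in[1/2,1]$, then $H^{(1)}$ and $H^{(2)}$ belong to $\Cl$ and have norm at least $2\eps$.
\end{proposition}

\begin{proof}
The filter of $H^{(1)}$ has $\|h\|_1\le2r+1$ and, by \eqref{eq:params}, $\|h\|_\lambda\le(2r+1)e^{u/4}$. The functions $f,f',f''$ are $O(\Omega^2)$. Proposition~\ref{prop:basic}(ii) gives $V\le\alpha e^{3u/4+o(u)}\le1$.

By Fourier inversion, $H^{(2)}=\alpha\int\widehat\Gamma(\xi)\cos(\xi v+2\pi\omega\cdot x)\,d\xi$ with $\widehat\Gamma$ real and rapidly decreasing. Each cosine is a Wiener system with $\|h\|_1\le(1+|\xi|)e^{u/4+o(u)}$, and hence with $V\le(1+|\xi|)^2e^{3u/4+o(u)}$. Integrating in $\xi$ shows that $H^{(2)}\in\Cl$.

The variable $1/2-v$ is a sum of $2r$ independent uniform variables on $[0,2]$, and it is independent of $x$. Its density at $s\in[0,2]$ is $s^{2r-1}/(4^r(2r-1)!)$. So the density of $v$ on $[-1/4,1/4]$ is at least $e^{-O(r\log r)}=e^{-o(u)}$. The integral of $f^2$ over $[-u^{-2},u^{-2}]$ is of order $u^{-2}$, and $\E\cos^2(2\pi\omega\cdot x)\ge1/2$. Both norms are therefore at least $\alpha e^{-o(u)}\ge2\eps$.
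\end{proof}

\begin{proposition}\label{prop:simulate}
Suppose that a sampler satisfying \eqref{eq:sampler} is available. With $O(n)$ calls on average, and without knowing $\omega$, one can generate the following trajectories of length $n$ when $\beta\in[1/2,1]$.
\begin{description}
\item[(i)] A trajectory of $H^{(1)}$ with binary outputs, up to $O(ne^{-u^3})$ in total variation. The value of $\beta$ is not needed.
\item[(ii)] A trajectory of $H^{(2)}$ with Gaussian outputs, up to $O(n|\beta-\beta'|+ne^{-u^3})$ in total variation, given a guess $\beta'\in[1/2,1]$.
\end{description}
When $\beta=0$, both procedures generate outputs with conditional mean zero given the inputs.
\end{proposition}

\begin{proof}
Generate white inputs for the $n$ times and the $T$ preceding ones. Call a time $t$ {\bfi active} if $v(\dots,\bZ_{t-1},\bZ_t)>-1/2$. This forces $Z_{t-k,1}>0$ for $k\in\mathcal U$ and $Z_{t-k,1}<0$ for $k\in\mathcal V$. Every $j\in\{1,\dots,T\}$ equals $k'-k$ for some $k'\in\mathcal V$ and $k\in\mathcal U$. So $t$ and $t-j$ cannot both be active, and the windows $[t-T,t]$ of active times are disjoint.

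Changing the payload of an active time $t$ leaves the set of active times unchanged. Indeed, $t$ stays active, so the other times within distance $T$ stay inactive, and the remaining times do not involve its window. Hence, given the set of active times and all inputs outside their payloads, these payloads are independent and uniform. We may replace them by vectors from the sampler. It remains to generate the outputs.

\medskip\noindent{\bf (i)} At an inactive time $|H^{(1)}|\le e^{-u^3}$, and we output a fair sign. At an active time, draw a normal variable $\rho$ with mean $2$ and standard deviation $u^2/(2\pi\Omega)$. Then $f(s)=\E\cos(2\pi\rho\Omega s)$, and $\rho\ge1$ except with probability less than $e^{-u^3}$. In the exceptional case output a fair sign. Otherwise call the sampler with $\rho$, use $x$ as the payload, and output a sign with mean
\[
\alpha\operatorname{Re}\big(y\,e^{2\pi i\rho\Omega v}\big).
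\]
The vector $x$ is uniform for every $\rho$, so it is independent of $\rho$. By \eqref{eq:sampler}, the conditional mean of the output is $\alpha\beta f(v+\omega\cdot x/\Omega)+O(e^{-u^3})$.

\medskip\noindent{\bf (ii)} At an inactive time $H^{(2)}=0$, and we output a standard normal variable. At an active time the desired density of the output, with $\vartheta=\omega\cdot x$ and $\varphi$ the standard normal density, is
\[
p(Y\mid\vartheta)=\varphi\big(Y-\alpha\Gamma(v)\cos2\pi\vartheta\big)=p_0(Y)\Big(1+\sum_{j\ge1}\kappa_j(Y)\cos2\pi j\vartheta\Big).
\]
Here $p_0=\int_0^1p(\cdot\mid\vartheta)\,d\vartheta$ is a known even density. For $|Y|\le u^2$ we have $p/\varphi=1+o(1)$ and $\partial_\vartheta^2(p/\varphi)=O(\alpha u^2)$, so $|\kappa_j(Y)|=O(\alpha u^2/j^2)$. For $|Y|>u^2$, redefine $\kappa_j(Y)=0$.

Draw $Y$ from $p_0$, draw $j\ge1$ with probability $1/(j(j+1))$, and call the sampler with $\rho=j$. Accept $(x,Y)$ with probability
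\[
\tfrac12\big(1+j(j+1)\kappa_j(Y)\operatorname{Re}(y)/\beta'\big)=\tfrac12+o(1),
\]
and otherwise repeat. By \eqref{eq:sampler}, the accepted pair has a density proportional to
\[
p_0+(\beta/\beta')(p-p_0)\mathbf 1_{\{|Y|\le u^2\}}.
\]
This is within $O(|\beta-\beta'|+e^{-u^3})$ of $p$ in $L^1$. When $\beta=0$ it equals $p_0$, which is centered.
\end{proof}

\subsection{Main hardness result}

\begin{theorem}\label{thm:hard}
Fix any $d\ge1$ and $\lambda\in(0,1)$. Suppose that an algorithm with running time $\mathcal T=\mathcal T(\eps)$ learns either
\begin{description}
\item[(i)] the Wiener systems in $\Cl$ from a trajectory with binary outputs, or
\item[(ii)] the class $\Cl$ from a trajectory with Gaussian outputs.
\end{description}
Whenever $\mathcal T\le2^m$, the problem $\mathrm{LWE}_m$ with $m=\lfloor\Lambda/(200\log u)\rfloor$ can be solved in time $\mathcal T^Ce^{O(u)}$, where $C$ is absolute. Consequently, under the exponential LWE hypothesis there is $c>0$, depending only on $c_*$, such that for all small $\eps$,
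\[
\mathcal T(\eps)\ge\exp\Big(\frac{c\,d\log^2(1/\eps)}{\log(1/\lambda)\,\log\log(1/\eps)}\Big).
\]
\end{theorem}

\begin{proof}
Build the sampler of Proposition~\ref{prop:sampler}, and run the learner on a trajectory of length $\mathcal T$ generated by Proposition~\ref{prop:simulate}. In case (ii), do this once for each $\beta'$ in a grid of mesh $\eps^5/\mathcal T$. Clip each predictor $\widehat H$ to $[-1,1]$, which does not increase its distance to $H^{(1)}$ or $H^{(2)}$.

Estimate $\E[Y_0\widehat H(\bZ)]$ from $\lceil\mathcal T\eps^{-10}\rceil$ fresh trajectories generated in the same way. The simulated outputs have bounded second moments. So, by Chebyshev's inequality, all estimates are accurate to $\eps^2/2$ with probability $1-o(1)$. Declare the instance planted if some estimate exceeds $\eps^2$.

The expected time is $\mathcal T^Ce^{O(u)}$, and we stop the procedure after $1/\eps$ times this bound. It makes $2^{O(m)}$ calls, so Proposition~\ref{prop:sampler} applies.

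In the null case all the expectations vanish, and the instance is declared planted with probability $o(1)$. In the planted case, one run uses data within $o(1)$ in total variation of a trajectory of $H=H^{(1)}$ or $H=H^{(2)}$. By Proposition~\ref{prop:targets}, with probability at least $2/3-o(1)$ its predictor satisfies
\[
\langle H,\widehat H\rangle\ge\|H\|(\|H\|-\eps)\ge2\eps^2 .
\]
Each test trajectory for this run is within $O(\eps^5)$ of the exact law. By the second moment bound, this changes the estimated expectation by $O(\eps^{5/2})$. The instance is thus declared planted with probability at least $2/3-o(1)$, and the advantage exceeds $1/2$.

Since $u=o(m)$, the hypothesis forces $\mathcal T\ge\min(2^m,2^{c_*m/(2C)})$ for all small $\eps$.
\end{proof}

\begin{remark}
A much weaker hypothesis excludes polynomial time. Since $u$ is of order $\sqrt{m\log m}$, a polynomial-time learner for a single pair $(d,\lambda)$ would solve $\mathrm{LWE}_m$ in time $\exp(O(\sqrt{m\log m}))$ for infinitely many $m$.
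\end{remark}

\section{Conclusions}

Recurrent Barron functionals have small realizations and are determined by polynomially many observations, but they are expensive to learn. A reservoir that does not depend on the target needs $N=e^{(1/4+o(1))\Lambda}$ features. Selecting the features from the data reduces the total work to $N^{O(1/\log\log N)}$, and under the exponential LWE hypothesis only the constant in this exponent can be improved. In both cases the logarithm of the cost is proportional to the input dimension and to the memory length.

The computational results concern white inputs and noisy outputs. The complexity of learning from noiseless trajectories, and the best constant in the exponent of the running time, are not settled here.

\end{document}
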